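# The Optimal Stability of General Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stable general Bayesian predictions can be made, over all loss functions, when both the imprecision of the inputs and its effect on the posterior predictive are measured in total variation. Consider any model of metric dimension $q$ whose densities have an integrable envelope, and data generated within distance $\epsilon$ of the model. We show that there is a loss for which, under every prior, the limiting predictive error is at most of order $\sqrt q\,\epsilon\log(1/\epsilon)$. We also show that, in the worst case over such models and for $\epsilon\le q^{-2}$, no loss improves on this order. Neither the factor $\sqrt q$ nor the logarithm can be removed. The upper bound needs no smoothness and has a finite-sample form, in which the loss does not depend on $\epsilon$ and learns at rate $\sqrt{q/n}$ up to a logarithm. By comparison, the $\beta$-divergence loss can have error of order $\sqrt\epsilon$ on a model with two members.

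## 1 Introduction

General Bayesian inference (Bissiri et al., 2016) updates a prior $\pi$ through a loss $\ell$. Given data $y=(y_1,\dots,y_n)$ and a model $\{f_\theta\}$, the posterior and posterior predictive are

$$
\pi^\ell(d\theta\mid y)\propto \exp\Big\{-\sum_{t=1}^n\ell(\theta,y_t)\Big\}\pi(d\theta),\qquad m^\ell_f(\cdot\mid y)=\int f_\theta\,\pi^\ell(d\theta\mid y). \tag{1}
$$

Because the loss is additive, updating in stages gives the same answer as updating once.

Jewson, Smith and Holmes (2024) argued that a decision maker (DM) can be expected to specify a likelihood, and to anticipate the data generating process (DGP), only up to a small total variation distance (TVD). They proved stability over such neighbourhoods for the $\beta$-divergence ($\beta$D) loss. Their conclusions are expressed in the $\beta$D itself, and they identify the lack of a common measure of stability, such as the TVD, as their main limitation. Without one, different losses cannot be compared.

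The choice of measure matters, as an example shows. On $[0,1]$ let $f\equiv1$ and fix $\epsilon<1/2$. Let the DGP $g$ equal $2$ on $[0,\epsilon]$, $0$ on $(\epsilon,2\epsilon]$ and $1$ elsewhere. Let $f'$ agree with $g$ on $[0,2\epsilon]$ and equal $1\pm\sqrt\epsilon/2$ on the two halves of the remainder. For every $1\le\beta\le2$, the $\beta$D from $g$ to $f$ is at least $\epsilon/2$, while that from $g$ to $f'$ is at most $\epsilon/4$. On the model $\{f,f'\}$, both Bayes' rule and $\beta$D-Bayes therefore converge to $f'$. Yet $\mathrm{TVD}(g,f)=\epsilon$ and $\mathrm{TVD}(f',f)\ge\sqrt\epsilon/4$, and all three densities are bounded by $2$.

We ask how much of this amplification a better loss can remove, and how much is inherent in (1). For models of dimension $q$ with an integrable envelope, and $\epsilon\le q^{-2}$, the best possible worst-case error has order exactly

$$
\sqrt q\;\epsilon\,\log(1/\epsilon).
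$$

The upper bound comes from a loss adapted to the model. The lower bound holds for every real-valued loss, whether or not it is proper, smooth or local.

Earlier work on robust general Bayes mostly analyses particular losses, through influence functions or breakdown points (Ghosh and Basu, 2016; Matsubara et al., 2022; Marusic et al., 2025). The closest upper bound we know for arbitrary models is that of Gopi et al. (2020). Their flattened log-likelihood has error of order $\sqrt{\epsilon\log N}$ on a model with $N$ members. For a bounded envelope we obtain $\epsilon\sqrt{\log N\,\log(1/\epsilon)}$, and prove this optimal for $1/N\le\epsilon\le(\log N)^{-2}$. Lower bounds of order $\sqrt q\,\epsilon$ are known for locally linear estimators (He and Simpson, 1993) and for a class of M-estimators of a Gaussian mean (Mathieu, 2022). These do not cover all losses and do not contain the logarithm.

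Procedures built from pairwise tests can achieve error $O(\epsilon)$ in any dimension (Yatracos, 1985; Chen et al., 2016). Bayes-like versions have been developed for the TVD (Baraud, 2024) and the Hellinger distance (Baraud and Birgé, 2020; Khribch and Alquier, 2026). They are not of the form (1). Our results give the exact order of what is lost by insisting on that form.

Section 2 defines the quantity we optimise. Section 3 gives the stable loss and its guarantees, and Section 4 gives the matching lower bound. Section 5 discusses the single tuning parameter. All proofs are in the Appendix.

## 2 A framework for comparing losses

### 2.1 Models and losses

A model is a measurable family $\mathcal F=\{f_\theta:\theta\in\Theta\}$ of densities with respect to a measure $\mu$. We write

$$
\mathrm{TVD}(f,g)=\tfrac12\int|f-g|\,d\mu,\qquad \mathrm{Hel}(f,g)=\|\sqrt f-\sqrt g\|_{L^2(\mu)},
$$

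so that $\mathrm{Hel}^2/2\le\mathrm{TVD}\le\mathrm{Hel}$. Losses are bounded and measurable, and any learning rate is absorbed into the loss. Data are independent draws from the DGP. The letters $C$ and $c$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Condition 1 (Integrable envelope).** There is a function $\bar f$ with $f_\theta\le\bar f$ for all $\theta$ and $\int\bar f\,d\mu\le M$.

This takes the place of the boundedness condition of Jewson et al. (2024), and it places no restriction on the DGP. In models of the kinds they study, $M$ need not grow with the dimension. For a fixed covariate distribution, every binary regression has $M\le2$. Gaussian regression has $M$ depending only on the ranges of the mean and scale. A mixture model has the same envelope as its family of components.

For $0<r\le1$, let $N(r)$ be the largest number of members of $\mathcal F$ at pairwise Hellinger distance at least $r$, and let $H(r)=\log\max\{N(r),2\}$.

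**Definition 1 (Dimension).** The model has dimension $q\ge1$ with constant $A\ge2$ if $N(r)\le(A/r)^q$ for all $0<r\le1$.

This holds, for instance, when $\theta\mapsto\sqrt{f_\theta}$ is Lipschitz on a bounded subset of $\mathbb R^q$.

### 2.2 The stability modulus

A loss defines a map from priors to posteriors, so we require its guarantee to hold for every prior.

**Definition 2 (Optimal stability modulus).**

$$
\omega(\mathcal F,\epsilon)=\inf_\ell\ \sup_{\pi,\theta,g}\ \limsup_{n\to\infty}\ \mathbb E_g\,\mathrm{TVD}\big(m_f^\ell(\cdot\mid y),f_\theta\big).
$$

The supremum is over priors $\pi$, parameters $\theta$ such that every Hellinger ball around $f_\theta$ has positive prior mass, and DGPs $g$ with $\mathrm{TVD}(g,f_\theta)\le\epsilon$.

## 3 Stability to the likelihood and the data generating process

### 3.1 A loss adapted to the model

The main technical result concerns finite models.

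**Theorem 1 (Existence of a stable loss).** *Let $f_1,\dots,f_N$, with $N\ge2$, satisfy Condition 1, and suppose $\mathrm{TVD}(f_i,f_j)\ge\rho>0$ for $i\ne j$. There are bounded functions $\ell_1,\dots,\ell_N$ such that, for all $i,j$, the difference $\Delta=\ell_j-\ell_i$ satisfies $\|\Delta\|_\infty\le1/2$ and*

$$
\int f_i\Delta\,d\mu\ \ge\ \int f_i\Delta^2\,d\mu+\frac{\|\Delta\|_\infty^2}{\log N}+\frac{\mathrm{TVD}(f_i,f_j)^2}{C\log(2M/\rho)}. \tag{2}
$$

The left side of (2) is the expected evidence for $f_i$ against $f_j$ in one observation from $f_i$. The first term on the right controls sampling noise, and the second controls an arbitrary perturbation of the DGP. The third is the evidence left over to separate the two densities. In particular, the loss is a strictly proper scoring rule on the model.

For a single pair, a function $\Delta$ of this kind is easy to find. The difficulty is that all the pairwise functions must be differences of the same $N$ losses.

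### 3.2 The stability of the posterior predictive

For a general model, fix a resolution $r$ with $N(r)<\infty$ and choose a largest $r$-separated subset in Hellinger distance. Apply Theorem 1 to this subset, and give each $\theta$ the loss of its nearest member. Call the result $\ell_r$. If $N(r)=1$, take $\ell_r=0$.

**Theorem 2 (Finite-sample predictive stability).** *Assume Condition 1. For every prior $\pi$, every $n$, every $\theta$ and every $g$ with $\mathrm{TVD}(g,f_\theta)\le\epsilon$,*

$$
\mathbb E_g\,\mathrm{TVD}\big(m_f^{\ell_r}(\cdot\mid y),f_\theta\big)^2\le C\log\frac{2M}{r}\left[r^2+\frac{H(r)+\log\{1/\pi(B)\}}{n}+\min\{\epsilon,\ \epsilon^2H(r)\}\right],
$$

*where $B=\{\theta':\mathrm{Hel}(f_{\theta'},f_\theta)\le r\}$.*

The first two terms in brackets are the usual entropy and prior mass terms of posterior contraction theory. Stability therefore costs only the leading logarithm when the model is correct. The last term is the cost of imprecision. The loss does not depend on $\epsilon$, so the DM need not elicit it.

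We can now perturb the likelihood and the DGP together.

**Corollary 1 (Two models and two DGPs).** *Let $\{f_\theta\}$ and $\{h_\eta\}$ both satisfy Condition 1 and have dimension $q$ with constant $A$. Use for each model its own loss $\ell_r$, with $r=n^{-1/2}$. Suppose the respective priors give mass at least $(r/A)^q$ to the Hellinger balls of radius $r$ around $f_\theta$ and $h_\eta$. Let $y$ and $y'$ be samples of size $n$ from $g_1$ and $g_2$, and put*

$$
\epsilon=\mathrm{TVD}(f_\theta,h_\eta)+\mathrm{TVD}(g_1,g_2)+\mathrm{TVD}(g_1,f_\theta).
$$

*Then*

$$
\mathbb E\,\mathrm{TVD}\big(m_f(\cdot\mid y),m_h(\cdot\mid y')\big)\le C\sqrt q\,\log(AMn)\,\big(\epsilon+n^{-1/2}\big).
$$

The first two parts of $\epsilon$ correspond to the two neighbourhoods of Jewson et al. (2024). A misspecification term like the third also appears in their Theorems 2 and 4. Corollary 1 is a counterpart of those results in the TVD, with an explicit remainder. It therefore controls the change in every bounded expected utility.

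## 4 The limits of stability

### 4.1 A model on which every loss amplifies errors

**Theorem 3 (A lower bound for all losses).** *Let $k\ge1$ and $p\ge3$ be integers, and let $0<\epsilon\le2^{-k-2}/(kp^2)$. There is a model on a finite sample space, with $\mu$ the uniform distribution, that has the following properties.*

1. *It has at most $2^{6kp^2}$ members, their densities lie in $[3/4,5/4]$, and $N(r)\le r^{-12p^2}$ for all $0<r\le 1$.*
2. *For every real-valued loss $\ell$ there are members $f,f'$ and a density $g\le7/4$ with $\mathrm{TVD}(g,f)=\epsilon$ such that, under the uniform prior on $\{f,f'\}$,*

$$
\liminf_{n\to\infty}\mathbb E_g\,\mathrm{TVD}\big(m^\ell(\cdot\mid y),f\big)\ge\frac{kp\,\epsilon}{8}.
$$

The conclusion is unchanged if the loss is multiplied by a positive learning rate chosen from the data. All densities involved are bounded above and below, so the instability is not caused by tails.

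### 4.2 The optimal modulus

Theorems 2 and 3 together give our main result.

**Theorem 4 (Optimal stability of general Bayesian inference).** *Let $q\ge108$, $\epsilon\le1/72$ and $2\le A,M\le1/\epsilon$. Let $\omega_q(\epsilon)$ be the supremum of $\omega(\mathcal F,\epsilon)$ over models that satisfy Condition 1 and have dimension $q$ with constant $A$.*

*(a) If $\epsilon\le q^{-2}$, then*

$$
\omega_q(\epsilon)\asymp\sqrt q\,\epsilon\log(1/\epsilon).
$$

*(b) In all cases,*

$$
c\min\{\sqrt q\,\epsilon,\sqrt\epsilon\}\le\omega_q(\epsilon)\le C\min\{\sqrt q\,\epsilon,\sqrt\epsilon\}\log(1/\epsilon).
$$

*(c) If $N\ge C$ and $1/N\le\epsilon\le(\log N)^{-2}$, then over models with at most $N$ members that satisfy Condition 1,*

$$
\sup_{\mathcal F}\omega(\mathcal F,\epsilon)\asymp\epsilon\sqrt{\log N\,\log(1/\epsilon)}.
$$

This has an interpretation in terms of sample size. Up to logarithms, and for $\epsilon\le1/q$, an imprecision of $\epsilon$ leaves the best general Bayesian update with the accuracy of about $\epsilon^{-2}$ clean observations. A procedure based on pairwise tests keeps improving until $n$ is about $q\epsilon^{-2}$. Additivity thus costs a factor of $q$ in usable sample size.

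Part (b) also explains the example of Section 1. Error of order $\sqrt\epsilon$ is unavoidable once $q$ reaches $1/\epsilon$, and it is avoidable in substantially smaller dimensions.

## 5 Setting $r$

For a model of finite dimension, the cost of a small $r$ in Theorem 2 is only logarithmic. A DM who expects at most $n_{\max}$ observations can set $r=n_{\max}^{-1/2}$ once and then update sequentially with a fixed loss. For larger models, the first two terms are balanced by taking $nr^2\asymp H(r)$.

The proof of Theorem 1 shows that the loss can be taken constant on the cells of a finite partition of the sample space. The constraints (2) are convex in these values, so finding the loss is a finite convex feasibility problem that does not involve the data. Its size is at least exponential in $q$ in general.

## 6 Discussion

We have identified the best stability available to general Bayesian inference, using the same metric for the inputs and the predictions. A suitable loss makes the error nearly linear in $\epsilon$ and nearly preserves the rate of learning. The remaining factor $\sqrt q\log(1/\epsilon)$ is a property of the update (1) itself.

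The results have three limitations. First, Theorem 4 is a worst case over models and priors. A particular model, or a loss tailored to one prior, may do better. Second, Theorem 1 is an existence result, and we do not give a practical formula for the loss. Third, we prove optimality only for $M\le1/\epsilon$. Theorem 2 remains valid without Condition 1 if $M$ is replaced by $N(r)$, since only the envelope of the separated subset is used. We do not know whether the dependence on $M$ can be removed.

## Appendix A: Notation and proofs

If Theorem 1 failed, convex duality would give a Markov chain on the model along which no loss performs well on average. We construct a loss from that chain and reach a contradiction. Sections A.1 and A.2 develop the tools for this.

### A.1 Notation

An edge is an ordered pair $e=(i,j)$ of distinct indices in $\{1,\dots,N\}$. Write $d_e=\mathrm{TVD}(f_i,f_j)\in[\rho,1]$ and $\nabla_eh=h_j-h_i$. Weights $w_e\ge0$ are *balanced* if $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$.

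Fix nonzero balanced weights, scaled so that $\sum_ew_ed_e^2=1/2$. Define

$$
\nu_i=\sum_{e\ni i}w_ed_e^2,\qquad (\mathcal Lh)_i=\frac1{\nu_i}\sum_jw_{ij}(h_j-h_i),\qquad D(h)=\sum_ew_e(\nabla_eh)^2 .
$$

Here $e\ni i$ means that $i$ is either endpoint of $e$, and indices with $\nu_i=0$ are discarded. Then $\nu$ is a probability vector. By balance, it is stationary for the continuous-time chain $(X_t)$ with generator $\mathcal L$, and $\langle h,\mathcal Lh\rangle_\nu=-D(h)/2$. The chain need not be reversible. Let $P_t$ be its transition kernel, and put

$$
\gamma_t(i,j)^2=\sum_v\Big(\sqrt{P_t(i,v)}-\sqrt{P_t(j,v)}\Big)^2 .
$$

This is nonincreasing in $t$, by data processing.

Call $\varphi$ a *source* if there are numbers $|s_e|\le d_e/2$ such that

$$
\langle\varphi,h\rangle_\nu=\sum_{e=(i,j)}w_es_e(h_i-h_j)\quad\text{for all }h. \tag{3}
$$

Since $d_e\ge\rho$, every source $\varphi$ and every $h$ satisfy

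$$
\|\varphi\|_\infty\le\frac1{2\rho},\qquad\|\mathcal Lh\|_{L^1(\nu)}\le\rho^{-2}\|h\|_{L^1(\nu)}. \tag{4}
$$

Let $J$ be the least positive integer with $(J+1)2^{-J}\le\rho^3/(6144M)$, so that $J\le C\log(2M/\rho)$. Set

$$
\Lambda^2=3(J+1),\qquad T=128\Lambda^2,\qquad U=16\Lambda^2 .
$$

Note that $U=T/8=\Lambda\sqrt{2T}$. None of these constants depends on $w$.

### A.2 Lemmas for Theorem 1

The first lemma bounds differences of transition kernels by entropy. This idea appears in Benjamini et al. (2015). Its use on a weighted graph with an adapted stationary law is modelled on the work of Gurel-Gurevich et al. (2026) on electrical flows.

**Lemma A.1 (Entropy dissipation).** $\displaystyle\sum_ew_e\int_0^\infty\gamma_t(e)^2dt\le\log N$.

*Proof.* Fix $v$ and let $p_i=P_t(i,v)/\nu_v$. Then $\partial_tp=\mathcal Lp$, and $p$ has $\nu$-mean one. A balanced graph is a disjoint union of strongly connected components. For $t>0$, $p$ is therefore positive on the component of $v$ and zero elsewhere. On that component, balance and the inequality $\log x\le2(\sqrt x-1)$ give

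$$
\frac d{dt}\sum_i\nu_ip_i\log p_i=\sum_ew_e\,p_j\log\frac{p_i}{p_j}\le2\sum_ew_e\big(\sqrt{p_ip_j}-p_j\big)=-D(\sqrt p).
$$

The entropy on the left starts at $\log(1/\nu_v)$ and stays nonnegative. Hence $\int_0^\infty D(\sqrt p)\,dt\le\log(1/\nu_v)$. Multiply by $\nu_v$, sum over $v$, and use $\sum_v\nu_v\log(1/\nu_v)\le\log N$. ∎

The second lemma is an instance of the Feynman–Kac method of Wu (2000).

**Lemma A.2 (Sources are sub-Gaussian).** *If $\varphi$ is a source and $\lambda$ is bounded, integrable and piecewise continuous, then*

$$
\mathbb E_\nu\exp\int_0^\infty\lambda(t)\varphi(X_t)\,dt\le\exp\Big\{\frac14\int_0^\infty\lambda(t)^2dt\Big\}.
$$

*Proof.* By (3), Cauchy–Schwarz and the definition of $\nu$,

$$
|\langle\varphi,h^2\rangle_\nu|\le\tfrac12\sum_ew_ed_e|\nabla_eh|\,|h_i+h_j|\le\sqrt{D(h)/2}\,\|h\|_{L^2(\nu)} .
$$

For constant $\lambda$ it follows that $\langle h,(\mathcal L+\lambda\varphi)h\rangle_\nu\le\lambda^2\|h\|_{L^2(\nu)}^2/4$. So $e^{t(\mathcal L+\lambda\varphi)}$ has norm at most $e^{t\lambda^2/4}$ on $L^2(\nu)$.

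For a step function $\lambda$ of bounded support, the Feynman–Kac formula writes the expectation as $\langle1,K1\rangle_\nu$, where $K$ is a product of such operators. This proves the bound for step functions. The general case follows by approximation, since $\varphi$ is bounded. ∎

The next lemma is the key step. It approximately solves an equation for every source, with solutions that are all Lipschitz in one common metric. The proof discards a small exceptional set and extends from the rest, as in the Lipschitz truncation of Sobolev functions (Hajłasz, 1996).

**Lemma A.3 (Lipschitz approximate solutions).** *There is a pseudometric $\Gamma$ with $\sum_ew_e\Gamma(e)^2\le2\log N$ and the following property. For every source $\varphi$ there is a function $u$ with*

$$
\|u\|_\infty\le U,\qquad|u_i-u_j|\le2\Lambda\,\Gamma(i,j),\qquad\|\mathcal Lu-\varphi-u/T\|_{L^1(\nu)}\le\frac1{8M}.
$$

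*Proof.* Let $T_k=2^{k-J}T$ for $0\le k\le J$, and define

$$
\Gamma^2=\sum_{k=0}^JT_k\gamma_{T_k}^2 .
$$

This is a Euclidean distance between vectors, so it is a pseudometric. By monotonicity, $T_k\gamma_{T_k}^2\le2\int_{T_k/2}^{T_k}\gamma_t^2dt$. Lemma A.1 then gives the stated bound on $\Gamma$.

*The exceptional set.* Let $I_k=[T_k,2T_k)$ for $k<J$, and $I_J=[T,\infty)$. Put

$$
S_k=\int_{I_k}e^{-t/T}\varphi(X_t)\,dt,\qquad V=\big(S_k/\sqrt{T_k}\big)_{k=0}^J,\qquad\zeta_i^2=\mathbb E_i|V|^2 .
$$

Since $\int_{I_k}e^{-2t/T}dt\le T_k$, Lemma A.2 gives $\mathbb E_\nu e^{b\cdot V}\le e^{|b|^2/4}$ for every $b\in\mathbb R^{J+1}$. Averaging over a standard Gaussian $b$ yields $\mathbb E_\nu e^{|V|^2/2}\le2^{(J+1)/2}$. By the inequalities of Jensen and Markov, the set $G=\{i:\zeta_i\le\Lambda\}$ satisfies

$$
\nu(G^c)\le2^{(J+1)/2}e^{-\Lambda^2/2}\le2^{-J-1}. \tag{5}
$$

*Regularity on $G$.* Let $u'_i=-\sum_k\mathbb E_iS_k$. By the Markov property, $\mathbb E_iS_k=\sum_vP_{T_k}(i,v)Z_k(v)$, where $Z_k(v)=\mathbb E[S_k\mid X_{T_k}=v]$. Factor $P_{T_k}(i,v)-P_{T_k}(j,v)$ as a difference of squares. Cauchy–Schwarz and conditional Jensen give

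$$
|\mathbb E_iS_k-\mathbb E_jS_k|\le\gamma_{T_k}(i,j)\Big(\sqrt{\mathbb E_iS_k^2}+\sqrt{\mathbb E_jS_k^2}\Big).
$$

Applying Cauchy–Schwarz over $k$, and using $\sum_kT_k\le2T$, we obtain

$$
|u'_i-u'_j|\le\Gamma(i,j)(\zeta_i+\zeta_j),\qquad|u_i'|\le\sqrt{2T}\,\zeta_i .
$$

On $G$, the function $u'$ is therefore $2\Lambda$-Lipschitz and bounded by $U$. Let $u_i$ be $\min_{j\in G}\{u'_j+2\Lambda\Gamma(i,j)\}$, clipped to $[-U,U]$. Then $u$ has the first two required properties and agrees with $u'$ on $G$.

*The residual.* The function $u^\circ=-\int_0^\infty e^{-t/T}P_t\varphi\,dt$ solves $\mathcal Lu^\circ=\varphi+u^\circ/T$. By (4), $|u^\circ|\le T/(2\rho)$ and $|u^\circ-u'|\le T_0/(2\rho)$. Together with (5), this gives

$$
\|u-u^\circ\|_{L^1(\nu)}\le\frac{T_0}{2\rho}+\frac T\rho\,\nu(G^c)\le\frac T\rho\,2^{-J}.
$$

The residual equals $(\mathcal L-1/T)(u-u^\circ)$. By (4) and the choice of $J$, its norm is at most

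$$
2\rho^{-3}T2^{-J}=768(J+1)2^{-J}\rho^{-3}\le\frac1{8M}.\qquad∎
$$

### A.3 Proof of Theorem 1

*Reduction to a finite sample space.* Partition the sample space according to which of the inequalities $f_i>f_j$ hold. Passing to cell probabilities preserves every $d_e$ and does not increase the mass of the envelope. A loss on the cells defines a loss on the original space with the same moments. We may therefore assume that the $f_i$ are probability vectors on a finite set, with $\sum_y\max_if_i(y)\le M$.

*Duality.* Let $K=10^4\Lambda^2$, and write $\operatorname{osc}$ for the maximum minus the minimum over $y$. For an array $v=(v_i(y))$ and an edge $e=(i,j)$, put

$$
\psi_e(v)=\mathbb E_{f_i}[\nabla_ev]-\operatorname{Var}_{f_i}(\nabla_ev)-\frac{\operatorname{osc}(\nabla_ev)^2}{\log N}-\frac{d_e^2}{K}.
$$

These functions are concave on the convex set $\mathcal V=\{v:\operatorname{osc}(\nabla_ev)\le1\text{ for all }e\}$. We claim that some $v\in\mathcal V$ has $\psi_e(v)>0$ for every $e$.

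Suppose not. Separate the convex set $\{z:z\le\psi(v)\text{ for some }v\in\mathcal V\}$ from the open positive orthant. This gives nonzero weights $w\ge0$ with

$$
\sum_ew_e\psi_e(v)\le0\quad\text{for all }v\in\mathcal V. \tag{6}
$$

Adding arbitrary constants $c_i$ to the functions $v_i$ preserves $\mathcal V$ and changes the left side by $\sum_ew_e(c_j-c_i)$. So $w$ must be balanced. Scale it as in Section A.1.

*A candidate loss.* For each $y$, let $\varphi(y)$ be the source with $s_e(y)=\frac12d_e\operatorname{sign}\{f_i(y)-f_j(y)\}$. Let $u(y)$ be the function given by Lemma A.3, and let $R=\mathcal Lu-\varphi-u/T$. For an array $a$, write

$$
[a]=\sum_{i,y}\nu_if_i(y)a_i(y).
$$

This is an expectation under a probability measure, and $[\mathcal La]=\sum_ew_e\mathbb E_{f_i}[\nabla_ea]$.

By (3), $[\varphi]=\sum_ew_ed_e^2=1/2$. By the envelope bound and Lemma A.3, $[\,|R|\,]\le1/8$. Hence

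$$
[\mathcal Lu]\ge\frac12-\frac UT-\frac18=\frac14. \tag{7}
$$

*Paying for the variance.* Let $\mathcal E=\sum_ew_e\mathbb E_{f_i}[(\nabla_eu)^2]$. Expanding the square gives

$$
[\mathcal L(u^2)]=\mathcal E+2[u\,\mathcal Lu]=\mathcal E+2[u\varphi]+2[u^2]/T+2[uR].
$$

By (3),

$$
[u\varphi]=\sum_ew_e\sum_ys_e(y)\Big\{\big(f_i(y)-f_j(y)\big)u_j(y)-f_i(y)\nabla_eu(y)\Big\}.
$$

The first part is at most $U/2$ in absolute value. The second is at most $\frac12\sqrt{\mathcal E/2}$, by Cauchy–Schwarz. Using $\sqrt{\mathcal E/2}\le\mathcal E/2+1/4$ and $U\ge1$, we obtain

$$
[\mathcal L(u^2)]\ge\mathcal E-U-\sqrt{\mathcal E/2}-U/4\ge\mathcal E/2-2U. \tag{8}
$$

*The contradiction.* Put $\alpha=1/(64U)=1/(1024\Lambda^2)$ and

$$
v=\alpha\Big(u+\frac{u^2}{16U}\Big),
$$

with $v_i=0$ at discarded indices. Then $\|v\|_\infty\le1/4$, so $v\in\mathcal V$. By (7) and (8),

$$
[\mathcal Lv]\ge\frac\alpha8+\frac{\alpha\mathcal E}{32U}.
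$$

On edges of positive weight, $|\nabla_ev|\le\frac98\alpha|\nabla_eu|$. The weighted sum of the variance terms is therefore at most $2\alpha^2\mathcal E=\alpha\mathcal E/(32U)$.

Because $\Gamma$ is the same for every $y$, we also have $\operatorname{osc}(\nabla_ev)\le5\alpha\Lambda\Gamma(e)$. The weighted sum of the oscillation terms is therefore at most $50\alpha^2\Lambda^2\le\alpha/16$. Altogether,

$$
\sum_ew_e\psi_e(v)\ge\frac\alpha{16}-\frac1{2K}>0 .
$$

This contradicts (6) and proves the claim.

*Conclusion.* Take $v$ as in the claim. Applying the claim to both $(i,j)$ and $(j,i)$ shows that $\nabla_ev$ takes both signs. Hence $\|\nabla_ev\|_\infty\le\operatorname{osc}(\nabla_ev)\le1$.

The mean $b=\mathbb E_{f_i}[\nabla_ev]$ lies in $(0,1]$, so $\mathbb E_{f_i}[(\nabla_ev)^2]\le\operatorname{Var}_{f_i}(\nabla_ev)+b$. It follows that

$$
2b\ge\mathbb E_{f_i}[(\nabla_ev)^2]+\frac{\|\nabla_ev\|_\infty^2}{\log N}+\frac{d_e^2}K .
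$$

Thus $\ell=v/2$ satisfies (2), with last denominator $4K\le C\log(2M/\rho)$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

We turn (2) into an exponential moment bound and then argue as in Zhang (2006).

*Proof of Theorem 2.* Let $f_1,\dots,f_N$ be the separated subset and $\Theta_1,\dots,\Theta_N$ its nearest-neighbour cells. By maximality, every member of a cell is within Hellinger distance $r$ of its centre. The case $N=1$ is then immediate. Otherwise Theorem 1 applies with $\rho=r^2/2$, and the last denominator in (2) is some $K'\le C\log(2M/r)$.

Choose $i$ with $\pi(\Theta_i\cap B)\ge\pi(B)/N$, where we may assume $\pi(B)>0$. Then $\delta:=\mathrm{Hel}(f_i,f_\theta)\le2r$. Fix $j$ and write

$$
\Delta_j=\ell_j-\ell_i,\qquad S=\int f_i\Delta_j^2\,d\mu,\qquad z=1-e^{-\Delta_j}.
$$

Since $|\Delta_j|\le1/2$, we have $z\ge\Delta_j-\frac34\Delta_j^2$ and $|z|\le2|\Delta_j|\le1$.

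The identity $f_\theta-f_i=2\sqrt{f_i}(\sqrt{f_\theta}-\sqrt{f_i})+(\sqrt{f_\theta}-\sqrt{f_i})^2$ gives

$$
\Big|\int(f_\theta-f_i)z\,d\mu\Big|\le4\delta\sqrt S+\delta^2\le\frac S4+68r^2 .
$$

The perturbation of the DGP contributes

$$
\Big|\int(g-f_\theta)z\,d\mu\Big|\le4\epsilon\|\Delta_j\|_\infty\le\frac{\|\Delta_j\|_\infty^2}{\log N}+4\min\{\epsilon,\epsilon^2\log N\}.
$$

Let $\kappa=68r^2+4\min\{\epsilon,\epsilon^2\log N\}$. Combining these bounds with (2) gives $\int gz\,d\mu\ge d_{ij}^2/K'-\kappa$. Therefore

$$
\mathbb E_ge^{-\Delta_j}\le\exp\{\kappa-d_{ij}^2/K'\}.
$$

The posterior mass $\Pi_j$ of $\Theta_j$ is at most $\pi(\Theta_j)\exp\{-\sum_t\Delta_j(y_t)\}/\pi(\Theta_i)$. By independence,

$$
\mathbb E_g\sum_j\Pi_j\,e^{nd_{ij}^2/K'}\le\frac{e^{n\kappa}}{\pi(\Theta_i)}.
$$

Jensen's inequality now yields

$$
\mathbb E_g\sum_j\Pi_jd_{ij}^2\le K'\Big[\kappa+\frac{\log\{N/\pi(B)\}}n\Big].
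$$

By convexity and the triangle inequality, the TVD between the predictive and $f_\theta$ is at most $3r+\sum_j\Pi_jd_{ij}$. Squaring and taking expectations completes the proof. ∎

*Proof of Corollary 1.* Both $\mathrm{TVD}(g_1,f_\theta)$ and $\mathrm{TVD}(g_2,h_\eta)$ are at most $\epsilon$. Apply Theorem 2 to each model, with entropy and prior terms at most $q\log(A\sqrt n)$. Then use the triangle inequality through $f_\theta$ and $h_\eta$. ∎

### A.5 Proof of Theorem 3

We build a symmetric random walk on the model, together with perturbed DGPs, so that the expected loss differences along the walk cancel for every loss. The basic ingredient is a function on the cube whose Laplacian is the divergence of a field much smaller than its gradient. This is a discrete relative of the $L^1$ non-inequalities of Ornstein (1962).

**The basic ingredient.** Let $\mathcal Z=\{1,\dots,k\}\times\{\pm1\}^k$ carry the uniform distribution. For $x\in\{\pm1\}^k$ write $x_S=\prod_{a\in S}x_a$, and define

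$$
B_c(x)=\sum_{S\ni c}x_S=x_c\prod_{a\ne c}(1+x_a),\qquad G_c(x)=\sum_{S\ni c}\frac{x_S}{|S|}=x_c\int_0^1\prod_{a\ne c}(1+sx_a)\,ds .
$$

For a vertex $z\in\{\pm1\}^k$, let $z^a$ be its neighbour with coordinate $a$ reversed, and let $zx$ denote the coordinatewise product. Define functions on $\mathcal Z$ by

$$
F_z(c,x)=G_c(zx),\qquad\xi_{z,z^a}(c,x)=-2\cdot\mathbf 1\{c=a\}\,B_a(zx).
$$

Both have mean zero, and $\xi_{z^a,z}=-\xi_{z,z^a}$. The product formulae give

$$
\|F_z\|_1=1,\qquad\|F_z\|_\infty\le2^{k-1},\qquad\|\xi_{z,z^a}\|_1=2/k,\qquad\|\xi_{z,z^a}\|_\infty\le2^k .
$$

Reversing coordinate $a$ changes the sign of $z_S$ exactly when $a\in S$. Hence

$$
\sum_a(F_{z^a}-F_z)=\sum_a\xi_{z,z^a}. \tag{9}
$$

For each $c$, the function $(F_{z^a}-F_z)(c,\cdot)$ has a Fourier coefficient of modulus at least one, at $S=\{a\}\cup\{c\}$. Therefore

$$
\|F_{z^a}-F_z\|_1\ge1. \tag{10}
$$

The gap between (10) and $\|\xi\|_1=2/k$ supplies the factor $k$. The next step supplies the factor $p$.

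**Arrays of blocks.** An *array* consists of a clock $s\in\mathbb Z_p$ and $p^2$ blocks, indexed by $(b,l)\in\mathbb Z_p\times\{1,\dots,p\}$. Block $(b,l)$ has *phase* $b+s \bmod p$, so exactly $p$ blocks have each phase.

- A block of phase $0$ stores a vertex $z$ and has value $F_z$.
- A block of phase $h\in\{1,\dots,p-1\}$ stores an ordered pair $(z,z')$ of neighbours and has value $(1-h/p)F_z+(h/p)F_{z'}$.

There are two kinds of random move on an array.

A *tick* changes the clock by $+1$ or $-1$ with equal probability. Under $+1$, a block leaving phase $0$ replaces $z$ by $(z,z')$, and a block entering phase $0$ keeps only its second vertex. Under $-1$, a block leaving phase $0$ replaces $z$ by $(z',z)$, and a block entering phase $0$ keeps only its first vertex. Each new $z'$ is an independent uniform neighbour of $z$. The other blocks keep their stored pairs.

A *flip* selects one of the $p$ blocks of phase $0$ uniformly and moves its vertex to a uniform neighbour.

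Both transition matrices are symmetric. Each possible tick and its reverse have probability $k^{-p}/2$, and each possible flip and its reverse have probability $1/(pk)$.

Under either move, the mean change in the value of a block of nonzero phase is zero. For a block of phase $0$ storing $z$, the mean change under either move is, by (9),

$$
\frac1{pk}\sum_a(F_{z^a}-F_z)=\frac1{pk}\sum_a\xi_{z,z^a}. \tag{11}
$$

By (10), a tick changes the value of every block by at least $1/p$ in $L^1$.

**The model.** A parameter $i$ is a pair of arrays. The sample space consists of $2p^2$ copies of $\mathcal Z$, one for each block. Put $\tau=2kp^2\epsilon\le2^{-k-1}$. On each copy, let $f_i$ equal $1$ plus $\tau$ times the value of the corresponding block.

These are densities with values in $[3/4,5/4]$. The number of parameters is at most $\{p(k2^k)^{p^2}\}^2\le2^{6kp^2}$. Any two members are within TVD $\tau$, and hence within Hellinger distance $2^{-k/2}$. So $N(r)=1$ for $r>2^{-k/2}$, and $N(r)\le2^{6kp^2}\le r^{-12p^2}$ otherwise. This proves part 1.

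**The cancellation.** Let $Q$ be the transition matrix in which a fair coin chooses one array to tick while the other flips. It is symmetric.

Suppose $Q_{ij}>0$ and the flipped block moves from $z$ to $z'$. Let $\Xi_{ij}$ equal $\tau\xi_{z,z'}$ on that block's copy of $\mathcal Z$ and zero elsewhere. Then $\Xi_{ji}=-\Xi_{ij}$, and $g_{ij}=f_i+\Xi_{ij}$ is a density with values in $[1/4,7/4]$. One block is perturbed, while half of all blocks tick. Hence

$$
\mathrm{TVD}(g_{ij},f_i)=\frac\tau{2kp^2}=\epsilon,\qquad\mathrm{TVD}(f_i,f_j)\ge\frac\tau{4p}=\frac{kp\,\epsilon}2 .
$$

A given block of phase $0$ is flipped in a given direction with probability $1/(2pk)$. Comparing with (11) shows that $\sum_jQ_{ij}(f_j-f_i)=2\sum_jQ_{ij}\Xi_{ij}$. Equivalently, $\sum_jQ_{ij}(g_{ji}-g_{ij})=0$ for every $i$. By the symmetry of $Q$, every loss therefore satisfies

$$
\sum_{i,j}Q_{ij}\int g_{ij}(\ell_j-\ell_i)\,d\mu=\sum_i\int\ell_i\sum_jQ_{ij}(g_{ji}-g_{ij})\,d\mu=0 .
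$$

So some pair with $Q_{ij}>0$ has $\int g_{ij}(\ell_j-\ell_i)\,d\mu\le0$. Take $f=f_i$, $f'=f_j$ and $g=g_{ij}$.

By the central limit theorem, or trivially if the variance vanishes, the event $\sum_t(\ell_j-\ell_i)(y_t)\le0$ has limiting probability at least $1/2$. On that event $f'$ has posterior mass at least $1/2$, whatever the learning rate. The predictive is then at TVD at least $kp\epsilon/4$ from $f$. This proves part 2. ∎

### A.6 Proof of Theorem 4

For the upper bounds, take $r=\epsilon$ in Theorem 2 and let $n\to\infty$. We have $\log(2M/\epsilon)\le3\log(1/\epsilon)$. Also $H(\epsilon)\le2q\log(1/\epsilon)$ in (a) and (b), and $H(\epsilon)\le\log N$ in (c).

For the lower bounds we use Theorem 3. Its model satisfies Condition 1 with $M=5/4$ and has dimension $12p^2$.

(a) Take $p=\lfloor\sqrt{q/12}\rfloor$ and $k=\lfloor\frac14\log_2(1/\epsilon)\rfloor$. Then $p\ge3$, $k\ge1$ and $2^{k+2}kp^2\epsilon\le4^kq\epsilon/3\le1$. Moreover $kp\asymp\sqrt q\log(1/\epsilon)$.

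(b) Take $k=1$ and $p=\lfloor\min\{q/12,1/(8\epsilon)\}^{1/2}\rfloor$. Then $p\ge3$, $8p^2\epsilon\le1$ and $p\epsilon\asymp\min\{\sqrt q\,\epsilon,\sqrt\epsilon\}$.

(c) Take $k=\lfloor\frac1{54}\log_2(1/\epsilon)\rfloor$, which is at least $1$ for large $N$, and $p=\lfloor\{\log_2N/(6k)\}^{1/2}\rfloor$. Since $\epsilon\ge1/N$, we have $p\ge3$. The model has at most $N$ members, and

$$
2^{k+2}kp^2\epsilon\le2^k\epsilon\log N\le\epsilon^{1/2-1/54}\le1 .
$$

Finally, $kp\asymp\sqrt{\log N\,\log(1/\epsilon)}$. ∎
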